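# Quantum Coupon Collection with Unequal Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-element subset of $[n]$ that misses a constant number of elements can be learnt from $O(k)$ copies of the uniform superposition over it, whereas about $k\ln k$ random samples are needed. We ask what remains of this advantage when the probabilities of the coupons are unknown, and are only promised to be at least $1/N$. The classical sample complexity is then $(1+o(1))N\ln k$.

We determine the quantum sample complexity, including its leading constant, as a function of $n$, $k$, $N$ and the number of mismatches allowed. When $k^{o(1)}$ coupons are missing and $N-k\ge k^{1-o(1)}$, it equals $(2/\pi^2+o(1))N\ln k$. So the unbounded quantum advantage falls to a factor of exactly $\pi^2/2$. As more coupons go missing, the factor decreases to $1$ along an explicit curve. The same bounds hold for real amplitudes of unknown sign, while unknown complex phases remove the advantage altogether. The case $N=k$ recovers the leading term established by Bab Hadiashar, Nayak, and Sinha and by Nayak and Sinha. Both our algorithm and our lower bound rest on the optimal error exponents for testing the vacuum against a ray of coherent states, which we compute using outer functions.

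## 1 Introduction

A manufacturer advertises $n$ kinds of coupon, but prints only $k$ of them. How many coupons must a collector draw to find out which kinds are in print? If the unknown set $S\subset[n]$ of printed coupons is sampled uniformly, the answer is about $k\ln k$, however small the number $m:=n-k$ of missing coupons may be.

Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf [2] gave the collector *quantum* samples, i.e., copies of the uniform superposition over $S$. They showed that the sample complexity becomes $\Theta(k\log\min\{k,m+1\})$. Bab Hadiashar, Nayak, and Sinha [3] analysed the spectrum of the Gram matrix of the samples, and sharpened the lower bound to $(1-o(1))\,k\ln\min\{k,m+1\}$ for error probability at most $1/40$. They also studied learners whose output may contain a few *mismatches*. Nayak and Sinha [11] then gave an algorithm with the same leading term. For small $m$, quantum samples thus have an unbounded advantage.

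These results depend on the coupons being equally likely. The algorithms interfere each sample with a known uniform superposition, so that the coupons in $S$ cancel and the missing ones stand out. The classical collector needs no such assumption. If every printed coupon has probability at least $1/N$, then $(1+o(1))N\ln k$ samples are necessary and sufficient, and the probabilities need not be known. A lower bound on the non-zero probabilities is also the standard promise in the study of the support of a distribution (see, e.g., Ref. [13]).

In this paper, we ask how much quantum samples help under this promise. The collector is given copies of $\sum_{j\in S}\sqrt{D(j)}\,|j\rangle$, where $D$ is an unknown distribution on $S$ with $D(j)\ge 1/N$. To the best of our knowledge, the question has not been studied. For $m=1$ and $N=2k$, the results above place the answer between $\Omega(k)$ and about $2k\ln k$. One might expect either that the advantage persists, or that the unknown amplitudes make the samples as good as classical. We show that neither is the case.

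Call $s:=N-k$ the *slack*. Suppose the output may have up to $l$ mismatches, where $0\le l\le\frac12\min\{k,m\}$, so that $l=0$ is exact learning. Define

$$
L:=\ln\frac{\min\{k,\,m+s\}}{l+1},\qquad \beta:=\frac1L\,\ln\frac{\min\{k,\,m\}}{l+1}\ \in[0,1]. \tag{1.1}
$$

We prove that for every constant error probability in $(0,1)$, the quantum sample complexity is

$$
(\gamma(\beta)+o(1))\,NL \tag{1.2}
$$

as $L\to\infty$, uniformly in all the parameters (Theorems 4.1 and 4.2). Here

$$
\gamma(\beta):=\frac14\,\inf_{y>0}\left(y+\frac1\pi\int_{-\infty}^{\infty}\frac{\min\{\beta+p^2/2,\ 1\}}{p^2+y^2}\,dp\right)^{2}. \tag{1.3}
$$

The function $\gamma$ has an elementary parametric form (Appendix B). Some of its values are as follows.

| $\beta$ | $0$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| $\gamma(\beta)$ | $2/\pi^2\approx0.203$ | $0.442$ | $0.605$ | $0.795$ | $0.928$ | $1$ |

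Consider exact learning with $m=k^{o(1)}$. If $s\ge k^{1-o(1)}$, quantum samples save a factor of $\pi^2/2\approx4.93$ over classical ones, and no more. If $s=k^{\alpha}$ for a constant $\alpha\in(0,1)$, they save a factor of $\pi^2/(2\alpha)$. In the second case $D$ is within total variation distance $k^{\alpha-1}$ of uniform, so a polynomially small perturbation already makes the advantage bounded. At the other extreme, $s=0$ gives $\beta=1$, and Eq. (1.2) reduces to the leading term found in Refs. [3, 11].

Our lower bound uses non-negative amplitudes, but our algorithm works for real amplitudes of arbitrary unknown sign. With arbitrary complex phases, quantum samples are no better than classical ones (Appendix A). The factor $\pi^2/2$ therefore measures the value of knowing that the amplitudes are real.

The proofs have two parts. We first take the number of samples to be Poisson distributed. Each coupon then occupies its own bosonic mode. The mode is in the vacuum if the coupon is missing, and otherwise, up to a common phase, in a coherent state whose real amplitude exceeds some threshold $a$. We reduce the learning problem to the problem of telling these two cases apart, and conversely.

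We then solve the testing problem. If the amplitude were known, a test could reject that coherent state with certainty and still accept the vacuum with high probability. Against the whole ray of amplitudes, photon counting errs with probability $e^{-a^2}$, and homodyne detection with probability roughly $e^{-2a^2}$. We show that the optimum is $e^{-(\pi^2/2+o(1))a^2}$, and find the trade-off between the two error exponents. After a Fourier transform, the problem with error $e^{-2h^2}$ becomes one of prediction in a Hardy space with weight $e^{-V}$, where $V(p)=\min\{p^2/4,h^2\}$. The critical amplitude turns out to be $\frac1\pi\int V(p)p^{-2}\,dp=2h/\pi$, and this is the source of the constant.

Several ingredients come from earlier work. Coherent states were proposed as a substitute for high-dimensional states by Arrazola and Lütkenhaus [1], and Zhou *et al.* [15] used them for uniform coupon collection. Poissonization with independent, approximately normalized weights is standard in classical lower bounds [13]. The dual bound for state discrimination is due to Yuen, Kennedy, and Lax [14]. Our treatment of signs uses the angle between past and future, a notion from prediction theory studied by Helson and Sarason [8].

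There is also related work on each part of the argument. Nayak and Sinha [11] remove the quantum advantage by a different modification, which attaches a long unknown label to each coupon. Kumagai and Hayashi [9] test the modulus of a Gaussian amplitude whose phase is unknown, where photon counting is optimal. Composite quantum hypotheses are known to be harder, in general, than their hardest simple instance [5, 10]. Extremal problems similar to ours arise in stable analytic continuation [4, 7].

Our results concern only the number of samples. The algorithm measures all its samples jointly, and we do not bound its gate complexity.

**Organization of the paper.** Section 2 collects background and defines the problem. Section 3 is devoted to testing a single mode. We construct a test in Section 3.2 and prove its optimality in Section 3.3. In Section 4 we derive the learning algorithm and the matching lower bound. The appendices contain the classical benchmark and the parametric form of $\gamma$.

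## 2 Preliminaries

**Some notation.** We write $\mathrm i$ for the imaginary unit, and $y$ for the imaginary part of a complex number $z$. Integrals without limits are over $\mathbb R$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. The standard normal density is $\varphi(p):=(2\pi)^{-1/2}e^{-p^2/2}$. A *test* is an operator $E$ with $0\preceq E\preceq\mathbb I$. It accepts a state $\rho$ with probability $\operatorname{Tr}(E\rho)$.

**Coherent states.** See Ref. [12] for background. A *mode* is a system with orthonormal basis $u_0,u_1,\dots$, where $u_r$ has $r$ *photons*. The *coherent state* with amplitude $z\in\mathbb C$ is

$$
|z\rangle:=e^{-|z|^2/2}\sum_{r\ge0}\frac{z^r}{\sqrt{r!}}\,u_r ,
$$

and $|0\rangle$ is the *vacuum*. From here on, kets denote coherent states. We use three standard operations.

- A phase shift maps $|z\rangle$ to $|e^{\mathrm i\vartheta}z\rangle$.
- A beam splitter maps $|z\rangle$ to $|cz\rangle\otimes|\sqrt{1-c^2}\,z\rangle$, for a chosen $c\in[0,1]$.
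- A heterodyne measurement of $|z\rangle$ returns $z+\zeta$, where $\zeta$ is a circularly symmetric complex Gaussian with $\mathbb E|\zeta|^2=1$.

The subspace of $n$ modes with $r$ photons in total is identified with the symmetric subspace of $(\mathbb C^n)^{\otimes r}$. Under this identification, for a unit vector $\psi\in\mathbb C^n$ and $\lambda>0$,

$$
\bigotimes_{j=1}^n|\sqrt\lambda\,\psi_j\rangle=\sum_{r\ge0}\sqrt{e^{-\lambda}\lambda^r/r!}\;\psi^{\otimes r}. \tag{2.1}
$$

Measuring the total number of photons thus produces a Poisson$(\lambda)$ number of copies of $\psi$. Conversely, a Poisson$(\lambda)$ number of copies of $\psi$ is the same mixed state as $\bigotimes_j|e^{\mathrm i\vartheta}\sqrt\lambda\,\psi_j\rangle$ with $\vartheta$ uniformly random.

**A space of entire functions.** Let $\mathcal F$ be the Hilbert space of functions

$$
g(z)=e^{-z^2/2}\sum_{r\ge0}\frac{c_r z^r}{\sqrt{r!}},\qquad \|g\|^2:=\sum_r|c_r|^2<\infty .
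$$

We associate $g$ with the vector $v:=\sum_r\overline{c_r}\,u_r$, which has the same norm. Then $g(x)=\langle v|x\rangle$ for real $x$, and for complex $z$,

$$
|\langle v|z\rangle|=|g(z)|\,e^{-y^2},\qquad\text{so}\qquad |g(z)|\le\|g\|\,e^{y^2}. \tag{2.2}
$$

For real $a$, the state $|a\rangle$ corresponds to $e_a(z):=e^{-(z-a)^2/2}$.

The Hermite polynomials $\mathrm{He}_r/\sqrt{r!}$ form an orthonormal basis of $L^2(\varphi)$, and $\int \mathrm{He}_r(p)e^{\mathrm izp}\varphi(p)\,dp=(\mathrm iz)^re^{-z^2/2}$. So the elements of $\mathcal F$ are exactly the functions

$$
g(z)=\int G(p)\,e^{\mathrm izp}\,dp\qquad\text{with}\qquad\|g\|^2=\int\frac{|G|^2}{\varphi}<\infty . \tag{2.3}
$$

The function $e_0$ corresponds to $G=\varphi$. By the Cauchy–Schwarz inequality, $|g'(x)|\le\|g\|$ for real $x$.

**The Hardy space.** The space $H^2$ consists of the functions $H(z)=\int_0^\infty f(x)e^{\mathrm ixz}dx$ on the upper half-plane, with $f\in L^2[0,\infty)$. We write $\|H\|_2$ for the norm of the boundary values. The Plancherel theorem and the Cauchy–Schwarz inequality give, for $y>0$,

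$$
\|H(\cdot+\mathrm iy)\|_2\le\|H\|_2,\qquad |H(z)|^2\le\frac{\|H\|_2^2}{4\pi y}. \tag{2.4}
$$

By the Paley–Wiener theorem, $H^2$ is also the space of analytic functions on the upper half-plane whose $L^2$ norms on horizontal lines are bounded. In particular, it is closed under multiplication by bounded analytic functions. See Ref. [6] for these facts.

**Coupon collection with unequal probabilities.** The parameters are integers $1<k<n$, a real number $N\ge k$, and an integer $l$ with $0\le l\le\frac12\min\{k,m\}$. As before, $m:=n-k$ and $s:=N-k$, and $L,\beta$ are given by Eq. (1.1).

A unit vector $\psi\in\mathbb R^n$ is *admissible* if its support $S$ has size $k$ and $\psi_j^2\ge1/N$ for all $j\in S$. A learner knows the parameters, measures $t$ copies of an unknown admissible vector, and outputs a $k$-element set $S'$. It *succeeds* if $|S\setminus S'|\le l$.

## 3 Testing a single mode

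In this section, we determine how well the vacuum can be told apart from all coherent states with large real amplitude. In terms of $\mathcal F$, we seek a function that is close to $e_0$ in norm and very small on the real axis far from the origin.

### 3.1 Technical preparations

For $h>0$, let $V(p):=\min\{p^2/4,\,h^2\}$. On the upper half-plane, define

$$
\Psi_h(z):=h^2-\frac{\mathrm i}{\pi}\int_{-2h}^{2h}\frac{h^2-q^2/4}{z-q}\,dq,\qquad U(z):=\operatorname{Re}\Psi_h(z)=\frac1\pi\int\frac{y\,V(q)}{|z-q|^2}\,dq .
$$

Thus $U$ is the Poisson integral of $V$. It extends continuously to $V$ on $\mathbb R$, and $0\le U\le h^2$. So both $e^{\Psi_h}$ and $e^{-\Psi_h}$ are bounded and analytic; the latter is the outer function with modulus $e^{-V}$. By symmetry, $\Psi_h$ is real on the imaginary axis. Let

$$
\Lambda_h(y):=\frac{y^2}{2}+U(\mathrm iy),\qquad I_h(a):=\sup_{y\ge0}\big(ay-\Lambda_h(y)\big).
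$$

For $c>0$, we have the scaling relations $\Psi_{ch}(cz)=c^2\Psi_h(z)$ and $I_{ch}(ca)=c^2I_h(a)$.

**Lemma 3.1.** *For real $p$ and $y>0$, the following hold.*

1. $U(\mathrm iy)\le U(p+\mathrm iy)\le U(\mathrm iy)+p^2/4$.
2. $U(p+\mathrm iy)\le V(p)+2hy/\pi$.
3. $U(\pm2h+\mathrm iy)\le h^2+2hy/\pi-(hy/\pi)\ln(4h)$ *if* $y\le1$.
4. $\Lambda_h'(y)=\frac{2h}{\pi}+y-\frac y\pi\arctan\frac{2h}{y}$. *Moreover,* $\frac12\le\Lambda_h''\le1$ *and* $U(\mathrm i)\ge\frac{2h}{\pi}-\frac14$.

**Proof:** The function $h^2-V$ is a positive mixture of indicators of intervals centred at $0$. The Poisson integral of such an indicator is proportional to the angle that the interval subtends at $p+\mathrm iy$, which is largest at $p=0$. This gives the first inequality in part 1. Next, we have

$$
V(q+p)+V(q-p)\le2V(q)+p^2/2,
$$

since both $q^2/4$ and the constant $h^2$ satisfy this inequality. Integrating against the Poisson kernel at $\mathrm iy$, and using that $U$ is even in $p$, gives the second inequality.

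Integration by parts gives $\Psi_h'(z)=\frac{\mathrm i}{2\pi}\int_{-2h}^{2h}\frac{q}{z-q}\,dq$. Let $\theta(z)$ be the angle subtended by $[-2h,2h]$ at $z=p+\mathrm iy$. Then

$$
\frac{\partial U}{\partial y}=\operatorname{Re}(\mathrm i\Psi_h')=\frac{2h}{\pi}-\frac1{2\pi}\left(p\ln\left|\frac{z+2h}{z-2h}\right|+y\,\theta(z)\right).
$$

Both terms in the parentheses are non-negative, which proves part 2. For $p=\pm2h$ and $y\le1$, the first term is at least $2h\ln(4h)$, which proves part 3.

For $p=0$ we have $\theta=2\arctan(2h/y)\in(0,\pi)$. This gives the formula for $\Lambda_h'$, and also $\partial U/\partial y\ge2h/\pi-y/2$ on the imaginary axis. Finally, $\Lambda_h''=1-(\theta-\sin\theta)/(2\pi)$. Part 4 follows. ∎

By part 4, $I_h$ is finite and continuous, vanishes on $[0,2h/\pi]$, and is strictly increasing and unbounded on $[2h/\pi,\infty)$. It is related to $\gamma$ as follows.

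**Lemma 3.2.** *Let $\beta\in[0,1)$ and $h:=\sqrt{(1-\beta)/2}$. Then $\sqrt{\gamma(\beta)}$ is the unique $a\ge2h/\pi$ with $I_h(a)=\beta/2$. The function $\gamma$ is continuous and non-decreasing on $[0,1]$, with $\gamma(0)=2/\pi^2$ and $\gamma(1)=1$.*

**Proof:** Since $\min\{\beta+p^2/2,1\}=\beta+2V(p)$, Eq. (1.3) reads

$$
\sqrt{\gamma(\beta)}=\inf_{y>0}\frac{\beta/2+\Lambda_h(y)}{y}.
$$

So $a>\sqrt{\gamma(\beta)}$ if and only if $I_h(a)>\beta/2$. This proves the first claim, and gives $\sqrt{\gamma(0)}=\sqrt2/\pi$. Directly from Eq. (1.3), $\gamma(1)=\frac14\inf_y(y+1/y)^2=1$.

Eq. (1.3) also expresses $\sqrt\gamma$ as an infimum of continuous, concave, non-decreasing functions of $\beta$. So $\sqrt\gamma$ is concave, non-decreasing and upper semi-continuous on $[0,1]$, and hence continuous. ∎

We now introduce the spaces in which the duality arguments take place. Equip $L^2(\mathbb R)$ with the equivalent Hilbert space norm $\|F\|_V:=\|Fe^{-V}\|_2$. For $a>0$, let $\mathcal K_+$ be the closed subspace of functions

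$$
F(p)=\int f(x)\,e^{\mathrm ixp}\,dx\qquad\text{with } f\in L^2 \text{ supported on }[a,\infty).
$$

Define $\mathcal K_-$ in the same way with $(-\infty,-a]$. Complex conjugation exchanges the two subspaces. The relation

$$
F(z)=e^{\mathrm iaz+\Psi_h(z)}H(z) \tag{3.1}
$$

is a bijection between $F\in\mathcal K_+$ and $H\in H^2$. It satisfies $\|F\|_V=\|H\|_2$ and $|F(z)|=e^{-ay+U(z)}|H(z)|$.

### 3.2 Construction of the test

We first find a function that is small on both rays in the $L^2$ sense.

**Lemma 3.3.** *If $h\ge2$ and $a\ge2h/\pi+2$, there is a function $g\in\mathcal F$ with*

$$
\|g-e_0\|\le2e^{-I_h(a)}\qquad\text{and}\qquad\|g\|_{L^2(\{|x|\ge a\})}\le4e^{-h^2-I_h(a)} .
$$

**Proof:** We bound the functional $F\mapsto\int F\varphi$ on $\mathcal K_+$ and $\mathcal K_-$, and show that these subspaces are far from parallel. The function $g$ then comes from the Riesz representation theorem. By density, in the first two steps we may assume that $f$ has compact support, so that $F$ is entire.

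*Step 1: the functional.* Let $F\in\mathcal K_+$ and $y\ge0$. We move the line of integration to height $y$. By Eq. (3.1), part 1 of Lemma 3.1, and the Cauchy–Schwarz inequality,

$$
\left|\int F\varphi\right|\le\frac{e^{\Lambda_h(y)-ay}}{\sqrt{2\pi}}\int|H(p+\mathrm iy)|\,e^{-p^2/4}\,dp\le(2\pi)^{-1/4}e^{\Lambda_h(y)-ay}\,\|F\|_V .
$$

Optimizing over $y$, the functional has norm at most $\epsilon:=(2\pi)^{-1/4}e^{-I_h(a)}$ on $\mathcal K_+$. By conjugation, the same holds on $\mathcal K_-$.

*Step 2: the angle.* Let $F_\pm\in\mathcal K_\pm$ with $\|F_\pm\|_V=1$. We claim that their inner product has modulus at most $1/2$. Let $H_+,H_-$ correspond under Eq. (3.1) to $F_+$ and $\overline{F_-}$, respectively. The product $B:=F_+\overline{F_-}$ extends to an entire function, and in the upper half-plane

$$
|B(z)|=e^{-2ay+2U(z)}\,|H_+(z)H_-(z)| .
$$

The two rays are disjoint, so $\int B=0$ by the Plancherel theorem. The inner product is therefore

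$$
\int Be^{-2V}=\int_{-2h}^{2h}B(p)\big(e^{-p^2/2}-e^{-2h^2}\big)\,dp .
$$

We replace the segment by the other three sides of the rectangle $[-2h,2h]\times[0,1]$.

On the top side, $|e^{-z^2/2}-e^{-2h^2}|\le3e^{-p^2/2}$. By part 2 of Lemma 3.1 and Eq. (2.4), this side contributes at most $3e^{-2(a-2h/\pi)}\le3e^{-4}<0.06$.

On a vertical side, $z=\pm2h+\mathrm iy$ and

$$
\big|e^{-z^2/2}-e^{-2h^2}\big|=e^{-2h^2}\big|e^{y^2/2\,\mp\,2\mathrm ihy}-1\big|\le e^{-2h^2}(2h+1)\,y .
$$

By part 3 of Lemma 3.1 and Eq. (2.4),

$$
|B(z)|\le\frac{e^{2h^2}}{4\pi y}\,e^{-(2hy/\pi)\ln(4h)} .
$$

So each vertical side contributes at most $(2h+1)/(8h\ln(4h))<0.16$. This proves the claim.

*Step 3: duality.* By Step 2, $\|F_+\|_V+\|F_-\|_V\le2\|F_++F_-\|_V$ for all $F_\pm\in\mathcal K_\pm$. So the functional has norm at most $2\epsilon$ on $\mathcal K_++\mathcal K_-$. Hence there is a function $R$ such that

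$$
\|Re^{V}\|_2\le2\epsilon\qquad\text{and}\qquad\int F\,(\varphi-R)=0\quad\text{for all }F\in\mathcal K_++\mathcal K_- .
$$

The second property says that the Fourier transform $\int(\varphi-R)(p)\,e^{\mathrm ixp}dp$ vanishes for almost all $x$ with $|x|\ge a$.

Write $R=R_0+R_1$, where $R_0$ is the restriction of $R$ to $[-2h,2h]$. Define $g$ by Eq. (2.3) with $G:=\varphi-R_0$. Then

$$
\|g-e_0\|^2=\sqrt{2\pi}\,\|R_0e^V\|_2^2\le4e^{-2I_h(a)} .
$$

For $|x|\ge a$, the function $g$ agrees almost everywhere with the Fourier transform of $R_1$. That transform has norm $\sqrt{2\pi}\,\|R_1\|_2\le2\sqrt{2\pi}\,\epsilon\,e^{-h^2}\le4e^{-h^2-I_h(a)}$. ∎

The learner needs two further properties. It knows the common phase of the modes only approximately, so $g$ must be small in a complex neighbourhood of the rays. When the slack is small, most amplitudes are very close to $\pm a$, and we exploit this by making $g$ vanish at these points.

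**Theorem 3.4.** *Let $\beta\in[0,1]$ and $a_0>\sqrt{\gamma(\beta)}$. There is a constant $\eta>0$ such that the following holds for all large $L$, with $a:=a_0\sqrt L$. There is a function $g\in\mathcal F$ such that*

1. $\|g-e_0\|^2\le e^{-(\beta+\eta)L}$;
2. $g(a)=g(-a)=0$;
3. $|g(z)|^2$ *and* $|g'(z)|^2$ *are at most* $e^{-(1+\eta)L}$ *whenever $z$ is within distance $L^{1/3}$ of* $\{x\in\mathbb R:|x|\ge a\}$.

**Proof:** Fix $a_1$ with $\sqrt{\gamma(\beta)}<a_1<a_0$. We choose $h_0>0$ so that

$$
b:=I_{h_0}(a_1)>\beta/2\qquad\text{and}\qquad K:=h_0^2+b>1/2 .
$$

If $\beta<1$, then $h_0:=\sqrt{(1-\beta)/2}$ works by Lemma 3.2. If $\beta=1$, any small enough $h_0$ works, since $U\le h_0^2$ implies $I_{h_0}(a_1)\ge a_1^2/2-h_0^2$.

As $b>0$, we have $a_1>2h_0/\pi$. So for large $L$, Lemma 3.3 applies with parameters $h_0\sqrt L$ and $a_1\sqrt L$. It gives a function $g_1$ with $\|g_1-e_0\|\le2e^{-bL}$ and with $L^2$ norm at most $4e^{-KL}$ on $\{|x|\ge a_1\sqrt L\}$. By Eq. (2.2), $|g_1(z)|\le2e^{y^2}$ everywhere.

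Fix a real $x_0$ with $|x_0|\ge a$, and define

$$
f(z):=g_1(z)\,e^{-c(z-x_0)^2},\qquad c:=K/(a_0-a_1)^2 .
$$

For real $x$ with $|x|<a_1\sqrt L$, the Gaussian factor is at most $e^{-KL}$. Hence, uniformly in $x_0$,

$$
\|f\|_2\le O(L^{1/4})\,e^{-KL}\qquad\text{and}\qquad\|f(\cdot\pm\mathrm i\sqrt L)\|_2\le O(1)\,e^{(1+c)L}.
$$

By the Plancherel theorem and the Hölder inequality, $\ln\|f(\cdot+\mathrm iy)\|_2$ is convex in $y$. So $\|f(\cdot+\mathrm iy)\|_2\le e^{-KL+o(L)}$ for $|y|\le L^{1/3}+2$. The mean value inequality on unit discs gives the same bound for $|f(z)|$ when $|y|\le L^{1/3}+1$. Consequently,

$$
|g_1(z)|\le e^{-KL+o(L)}\qquad\text{whenever }|z-x_0|\le L^{1/3}+1. \tag{3.2}
$$

Let $g:=g_1-c_+e_a-c_-e_{-a}$, with $c_\pm$ chosen so that $g(\pm a)=0$. Since $e_a(a)=1$ and $e_a(-a)=e^{-2a^2}$, Eq. (3.2) gives $|c_\pm|\le e^{-KL+o(L)}$. We have $\|e_{\pm a}\|=1$ and $|e_{\pm a}(z)|\le e^{y^2/2}$. So $\|g-e_0\|\le e^{-bL+o(L)}$, and Eq. (3.2) also holds for $g$. The Cauchy estimate on unit discs then bounds $g'$. Any positive $\eta<\min\{2b-\beta,\,2K-1\}$ has the required properties. ∎

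### 3.3 Optimality of the test

The same outer function shows that this construction cannot be improved, even against a single ray.

**Lemma 3.5.** *Fix $h_0,a_1>0$, and let $h:=h_0\sqrt L$ and $a:=a_1\sqrt L$, with $L\to\infty$. Let $g\in\mathcal F$ depend on $L$, and let $\tau:=e^{h^2}\|g\|_{L^2[a,\infty)}$.*

1. *If $a_1>2h_0/\pi$, then $\|g-e_0\|+\tau\ge e^{-(I_{h_0}(a_1)+o(1))L}$.*
2. *If $a_1<2h_0/\pi$, $\|g\|\le1$, and $\tau\le1$, then $g(0)\to0$.*

**Proof:** Let $G$ be as in Eq. (2.3).

For part 1, let $F\in\mathcal K_+$ be the transform of $f$. Then $\int F\varphi=\int F(\varphi-G)+\int_a^\infty fg$. We have $\varphi\le e^{-2V}$ and $\|f\|_2\le\|F\|_2\le e^{h^2}\|F\|_V$. So the Cauchy–Schwarz inequality gives

$$
\left|\int F\varphi\right|\le\|F\|_V\,\big(\|g-e_0\|+\tau\big). \tag{3.3}
$$

Choose $F$ by Eq. (3.1) with $H(z):=(1-\mathrm iz/\sqrt L)^{-1}$, so that $\|F\|_V^2=\pi\sqrt L$. We evaluate $\int F\varphi$ at a saddle point. Let

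$$
\Theta(z):=\mathrm ia_1z+\Psi_{h_0}(z)-z^2/2,\qquad\text{so that}\qquad\Theta(\mathrm iy)=\Lambda_{h_0}(y)-a_1y .
$$

By part 4 of Lemma 3.1, there is a $y_0>0$ with $\Lambda_{h_0}'(y_0)=a_1$. Then

$$
\Theta(\mathrm iy_0)=-I_{h_0}(a_1),\qquad\Theta'(\mathrm iy_0)=0,\qquad\Theta''(\mathrm iy_0)=-\Lambda_{h_0}''(y_0).
$$

The function $F$ is bounded in the upper half-plane, so we may move the line of integration to height $y_0\sqrt L$. By the scaling relation,

$$
e^{I_{h_0}(a_1)L}\int F\varphi=\frac1{\sqrt{2\pi}}\int\frac{\exp\!\big(L\,\Theta(\mathrm iy_0+p/\sqrt L)-L\,\Theta(\mathrm iy_0)\big)}{1+y_0-\mathrm ip/\sqrt L}\,dp .
$$

By part 1 of Lemma 3.1, the integrand has modulus at most $e^{-p^2/4}$. It converges pointwise to $\exp(-\Lambda_{h_0}''(y_0)p^2/2)/(1+y_0)$. So the right hand side tends to a positive constant, and part 1 follows from Eq. (3.3).

For part 2, define

$$
G_1(z):=\frac1{2\pi}\int_{-\infty}^{a}g(x)\,e^{-\mathrm ixz}\,dx,\qquad H(z):=e^{\mathrm iaz+\Psi_h(z)}G_1(z).
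$$

Then $H\in H^2$, and

$$
\|H\|_2=\|G_1e^V\|_2\le\|Ge^{p^2/4}\|_2+e^{h^2}\|G-G_1\|_2\le\|g\|+\tau\le2 .
$$

By parts 1 and 4 of Lemma 3.1, $U(p+\mathrm i)\ge2h/\pi-1/4$ for all $p$. So

$$
\left(\frac1{2\pi}\int_{-\infty}^a|g(x)|^2e^{2x}\,dx\right)^{1/2}=\|G_1(\cdot+\mathrm i)\|_2\le2e^{a-2h/\pi+1/4}\longrightarrow0 .
$$

In particular, $\int_0^1|g|^2\to0$. Since $|g'|\le1$ on $\mathbb R$, we conclude that $g(0)\to0$. ∎

For the lower bound on learning, we need a single mixture of coherent states that defeats all tests. Let $\xi$ be a random variable on $[1,\infty)$ with density proportional to $e^{-x^2}$, and let $\sigma_a:=\mathbb E\,|a\xi\rangle\langle a\xi|$.

**Theorem 3.6.** *Let $\beta\in[0,1)$, $0<a_0<\sqrt{\gamma(\beta)}$, and $a:=a_0\sqrt L$. Along a sequence $L\to\infty$, let $E$ be tests with $\operatorname{Tr}(E\sigma_a)\le e^{-(1-o(1))L}$.*

1. *If $\beta=0$, then $\langle0|E|0\rangle\to0$.*
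2. *If $\beta>0$, then $1-\langle0|E|0\rangle\ge e^{-(\beta-\eta)L}$ for some constant $\eta>0$ and all large $L$.*

**Proof:** Let $g_0\in\mathcal F$ correspond to the vector $E|0\rangle$. As $0\preceq E\preceq\mathbb I$, for real $x$ we have

$$
\|g_0\|\le1,\qquad\|g_0-e_0\|^2\le1-\langle0|E|0\rangle,\qquad|g_0(x)|^2\le\langle x|E|x\rangle .
$$

Let $c:=(1+a^{-2})^{-1/2}$ and $g(z):=g_0(cz)\,e^{-(1-c^2)z^2/2}$. This multiplies the $r$-th coefficient of $g_0$ by $c^r$. So $g$ satisfies the first two bounds above, and $g(0)=\langle0|E|0\rangle$. Moreover,

$$
\int_{a/c}^\infty|g(x)|^2\,dx=\frac ac\int_1^\infty|g_0(ax)|^2e^{-x^2}\,dx\le\frac ac\operatorname{Tr}(E\sigma_a)\le e^{-(1-o(1))L}.
$$

Note that $a/c=\sqrt{a^2+1}$. So for any fixed $a_1>a_0$ and $h_0>0$, the quantity $\tau$ in Lemma 3.5 is at most $e^{(h_0^2-1/2+o(1))L}$.

If $\beta=0$, then $a_0<\sqrt2/\pi$, and we may choose $h_0<1/\sqrt2$ and $a_1$ with $a_0<a_1<2h_0/\pi$. Then $\tau\to0$, and part 2 of Lemma 3.5 gives the claim.

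If $\beta>0$, let $h_0:=\sqrt{(1-\beta)/2}$. By Lemma 3.2, we may choose $a_1$ with $\max\{a_0,2h_0/\pi\}<a_1<\sqrt{\gamma(\beta)}$, and then $I_{h_0}(a_1)<\beta/2$. Since $\tau\le e^{-(\beta/2-o(1))L}$, part 1 of Lemma 3.5 gives $\|g-e_0\|\ge e^{-(I_{h_0}(a_1)+o(1))L}$. The claim follows. ∎

## 4 Quantum Coupon Collection

In this section, we prove the two halves of Eq. (1.2). If either theorem below were false, it would fail along a sequence of parameters with $L\to\infty$ and with $\beta$ converging to some $\beta_0\in[0,1]$. So in the proofs we consider only such sequences. By Lemma 3.2, $\gamma(\beta)\to\gamma(\beta_0)$.

### 4.1 The learning algorithm

**Theorem 4.1.** *For all $\epsilon,\delta\in(0,1)$ there is an $L_0$ such that whenever $L\ge L_0$, some learner with at most $(\gamma(\beta)+\epsilon)NL$ samples succeeds with probability at least $1-\delta$ on every admissible vector.*

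**Proof:** It suffices to find a set $\hat S$ with $|\hat S\,\triangle\,S|\le l$. Indeed, we may then add or remove arbitrary elements to obtain a set $S'$ of size $k$. If we add elements, $|S\setminus S'|\le|S\setminus\hat S|$. If we remove elements, $|S\setminus S'|=|S'\setminus S|\le|\hat S\setminus S|$. By the Markov inequality, we need only show that, outside an event of probability $o(1)$, the expected size of $\hat S\,\triangle\,S$ is $o(l+1)$.

If $m>k$, then $\beta=1$ and $k=(l+1)e^L$. We measure $t=\lfloor(1+\epsilon)NL\rfloor$ samples in the standard basis. The expected number of unseen coupons of $S$ is at most $ke^{-t/N}=o(l+1)$, as required.

Now assume $m\le k$, so that $n\le2N$ and $m=(l+1)e^{\beta L}$. Fix $a_0>0$ with $\gamma(\beta_0)<a_0^2<\gamma(\beta_0)+\epsilon$. Take $a$, $\eta$ and $g$ from Theorem 3.4 applied with $\beta_0$, and let $v$ be the vector associated with $g$. Let $\lambda_1:=a^2N$ and $\lambda_2:=N\sqrt L$. The learner proceeds as follows.

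1. It takes a Poisson$(\lambda_1+\lambda_2)$ number of samples, and views them as a state of $n$ modes. By Eq. (2.1), this state is $\bigotimes_j|e^{\mathrm i\vartheta}\sqrt{\lambda_1+\lambda_2}\,\psi_j\rangle$ for a uniformly random $\vartheta$.
2. Using beam splitters, it divides the state into $\bigotimes_j|e^{\mathrm i\vartheta}\sqrt{\lambda_1}\,\psi_j\rangle$ and $\bigotimes_j|e^{\mathrm i\vartheta}\sqrt{\lambda_2}\,\psi_j\rangle$.
3. It makes a heterodyne measurement on each mode of the second part, and computes the sum $X$ of the squares of the outcomes. It sets $\hat\vartheta:=\frac12\arg X$, and shifts the phase of each mode of the first part by $-\hat\vartheta$.
4. It tests each mode of the first part with the projector onto $v$. The set $\hat S$ consists of the modes that are rejected.

The number of samples in step 1 exceeds the budget with probability $o(1)$. The learner gives up in that case, and we ignore this event.

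We first analyse the phase estimate, for a fixed $\vartheta$. Since $\psi$ is real, $\sum_j\psi_j^2=1$. Therefore

$$
\mathbb EX=\lambda_2e^{2\mathrm i\vartheta}\qquad\text{and}\qquad\mathbb E|X-\mathbb EX|^2=4\lambda_2+2n\le8\lambda_2 .
$$

Let $\omega:=e^{\mathrm i(\vartheta-\hat\vartheta)}$, and let $\omega_0$ be the element of $\{1,-1\}$ closer to $\omega$. Then

$$
|\omega-\omega_0|\le|\omega^2-1|=\Big|\frac{X}{|X|}-e^{2\mathrm i\vartheta}\Big|\le2\,\Big|\frac X{\lambda_2}-e^{2\mathrm i\vartheta}\Big| .
$$

So $\mathbb E\,\lambda_1|\omega-\omega_0|^2\le32\lambda_1/\lambda_2=O(\sqrt L)$. The amplitudes tested in step 4 are $z_j:=\omega\sqrt{\lambda_1}\,\psi_j$. Let $x_j:=\omega_0\sqrt{\lambda_1}\,\psi_j$. With probability $1-o(1)$,

$$
\sum_j|z_j-x_j|^2\le L^{2/3}. \tag{4.1}
$$

We condition on heterodyne outcomes for which this holds.

A mode $j\notin S$ is in the vacuum. It is rejected with probability equal to the squared distance from $|0\rangle$ to the line spanned by $v$, which is at most $\|g-e_0\|^2$. Thus

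$$
\mathbb E|\hat S\setminus S|\le m\,e^{-(\beta_0+\eta)L}=o(l+1).
$$

For $j\in S$, we have $|x_j|\ge a$ and $|z_j-x_j|\le L^{1/3}$. By Eq. (2.2) and $\|v\|\to1$, the mode is accepted with probability at most $2|g(z_j)|^2$. Let $a_j:=a\operatorname{sign}(x_j)$. The $L^{1/3}$-neighbourhood of each ray is convex, so parts 2 and 3 of Theorem 3.4 give

$$
|g(z_j)|^2\le e^{-(1+\eta)L}\min\{1,\,|z_j-a_j|^2\}.
$$

The slack controls the distances on the right hand side:

$$
\sum_{j\in S}(x_j-a_j)^2\le\sum_{j\in S}(x_j^2-a^2)=a^2s .
$$

Together with Eq. (4.1), this gives

$$
\mathbb E|S\setminus\hat S|\le2e^{-(1+\eta)L}\min\{k,\ 2a^2s+2L^{2/3}\}\le O(L)\,e^{-(1+\eta)L}\min\{k,\,m+s\}=o(l+1).
$$

This completes the proof. ∎

### 4.2 The lower bound

**Theorem 4.2.** *For all $\epsilon,\delta\in(0,1)$ there is an $L_0$ such that whenever $L\ge L_0$, every learner with at most $(\gamma(\beta)-\epsilon)NL$ samples succeeds with probability less than $\delta$ on some admissible vector with non-negative entries.*

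**Proof:** Suppose that, along a sequence of parameters, a learner with $t\le(\gamma(\beta)-\epsilon)NL$ samples succeeds with probability at least $\delta$ on all such vectors. Fix $a_0>0$ with $\gamma(\beta_0)-\epsilon<a_0^2<\gamma(\beta_0)$, and let $a:=a_0\sqrt L$. We convert the learner into a measurement on independent modes, and then into a test on one mode that is too good to exist.

Define

$$
M:=\min\{k,m+s\}=(l+1)e^L,\qquad m':=\min\{k,m\}=(l+1)e^{\beta L},
$$

and let $k':=\lfloor M/L\rfloor$ and $n':=k'+m'\le2M$. If $\beta_0<1$, then $m'=o(M)$, so $m'=m$ and $s\ge M/2$ for large $L$. In this case, let $\xi$ be as in Section 3.3. If $\beta_0=1$, let $\xi:=1$ instead. In either case, put $\sigma:=\mathbb E\,|a\xi\rangle\langle a\xi|$.

For an $m'$-element set $T\subset[n']$, let $\rho_T$ be the product state of $n'$ modes with the vacuum in the positions of $T$ and $\sigma$ elsewhere.

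**Lemma 4.3.** *For large $L$, there is a measurement on $n'$ modes that outputs a set $T'\subseteq[n']$ of size at most $m$, and has the following property. On every input $\rho_T$, with probability at least $\delta/2$, both $|T\setminus T'|$ and $|T'\setminus T|$ are at most $l$.*

**Proof:** Fix a set $P\subseteq[n]\setminus[n']$ of size $k-k'$, and let $S:=P\cup([n']\setminus T)$. Define weights

$$
w_j:=\begin{cases}\xi_j^2&\text{if }j\in[n']\setminus T,\\[2pt] 1+(1-L^{-1/2})\,s/(k-k')&\text{if }j\in P,\\[2pt] 0&\text{otherwise,}\end{cases}
$$

where the $\xi_j$ are independent copies of $\xi$. The weights outside $[n']$ are known. By appending the corresponding modes, we extend $\rho_T$ to the average of the states $\bigotimes_{j=1}^n|a\sqrt{w_j}\rangle$. The total weight is

$$
Z=k+(1-L^{-1/2})\,s+\sum_{j\in[n']\setminus T}(\xi_j^2-1).
$$

The last sum is non-negative. It vanishes if $\beta_0=1$, and otherwise has expectation $O(k')=O(s/L)$. So with probability $1-o(1)$, we have $(1-L^{-1/2})N\le Z\le N$. In that case the vector $\psi$ with entries $\psi_j:=\sqrt{w_j/Z}$ is admissible and has support $S$.

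We measure the total number of photons. By Eq. (2.1), this yields a Poisson$(a^2Z)$ number of copies of $\psi$. By the choice of $a_0$, this number is at least $t$ with probability $1-o(1)$. We run the learner on $t$ of the copies and output $T':=[n']\setminus S'$. If there are too few copies, we output the empty set. When the learner succeeds, $T'$ has the stated property. ∎

*The case $\beta_0=0$.* We test an unknown mode as follows. Choose $T$ uniformly at random, and then $j$ uniformly from $T$. Place the unknown mode in position $j$, the vacuum in the rest of $T$, and $\sigma$ elsewhere. Apply the measurement of Lemma 4.3, and accept if $j\in T'$.

If the unknown mode is in the vacuum, the input is $\rho_T$, whatever $j$ is. Since $l\le m'/2$, we accept with probability at least $\delta/4$. If the unknown mode is in the state $\sigma$, the input depends only on $T\setminus\{j\}$. Given this set, $j$ is uniform over $k'+1$ positions. So we accept with probability at most $m/(k'+1)=e^{-(1-o(1))L}$. This contradicts part 1 of Theorem 3.6.

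*The case $\beta_0>0$.* Here we need a test that rejects the vacuum with exponentially small probability. The previous reduction does not give one, since a learner that fails may misclassify every missing coupon at once. (Learners of this kind also underlie the failure of the mutual information argument in Ref. [3, Section 4.3].) We use the dual bound of Ref. [14] instead.

Let $\kappa:=m'/k'$, and let $E$ be the projector onto the positive eigenspace of $\kappa|0\rangle\langle0|-\sigma$. Write $\epsilon_0:=1-\langle0|E|0\rangle$ and $\epsilon_1:=\operatorname{Tr}(E\sigma)$. Define

$$
Y:=\sigma+\big(\kappa|0\rangle\langle0|-\sigma\big)_+ ,
$$

where the subscript denotes the positive part. Then $Y\succeq\sigma$ and $Y\succeq\kappa|0\rangle\langle0|$. Hence $\rho_T\preceq\kappa^{-m'}Y^{\otimes n'}$ for every $T$. Also,

$$
\operatorname{Tr}Y=1+\kappa(1-\epsilon_0)-\epsilon_1=(1+\kappa)\left(1-\frac{m'\epsilon_0+k'\epsilon_1}{n'}\right).
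$$

For any output $T'$, the number of sets $T$ with $|T\,\triangle\,T'|\le2l$ is at most

$$
J:=\sum_{r\le2l}\binom{n'}{r}\le\left(\frac{en'}{2l+2}\right)^{2l+2}\le e^{(2l+2)(L+1)} .
$$

We sum the guarantee of Lemma 4.3 over all $T$. Since the measurement operators sum to the identity,

$$
\frac\delta2\binom{n'}{m'}\le J\kappa^{-m'}(\operatorname{Tr}Y)^{n'}\le J\kappa^{-m'}(1+\kappa)^{n'}e^{-(m'\epsilon_0+k'\epsilon_1)} .
$$

The quantity $\binom{n'}{m'}\kappa^{m'}(1+\kappa)^{-n'}$ is the largest probability in the binomial distribution with parameters $n'$ and $m'/n'$. So it is at least $1/(n'+1)$, and

$$
m'\epsilon_0+k'\epsilon_1\le\ln\frac{2J(n'+1)}{\delta}=O\big((l+1)L\big).
$$

It follows that

$$
\epsilon_0\le e^{-(\beta_0-o(1))L}\qquad\text{and}\qquad\epsilon_1\le e^{-(1-o(1))L}.
$$

If $\beta_0<1$, this contradicts part 2 of Theorem 3.6. If $\beta_0=1$, then $\sigma=|a\rangle\langle a|$, and

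$$
e^{-a_0^2L/2}=\langle0|(\mathbb I-E)|a\rangle+\langle0|E|a\rangle\le\sqrt{\epsilon_0}+\sqrt{\epsilon_1}\le e^{-(1/2-o(1))L}.
$$

This contradicts $a_0^2<\gamma(1)=1$. ∎

### 4.3 The size of the quantum advantage

Theorems 4.1 and 4.2 together establish Eq. (1.2), for real as well as for non-negative amplitudes. We record the case in which few coupons are missing.

**Corollary 4.4.** *Fix an error probability in $(0,1)$ and a constant $\alpha\in(0,1]$. Suppose $k\to\infty$, $m=k^{o(1)}$, and $\min\{k,s\}=k^{\alpha+o(1)}$. Then the quantum sample complexity of learning $S$ exactly is*

$$
\left(\frac{2\alpha}{\pi^2}+o(1)\right)N\ln k .
$$

*The ratio of the classical to the quantum sample complexity tends to $\pi^2/(2\alpha)$.*

**Proof:** We have $L=(\alpha+o(1))\ln k$ and $\beta\to0$. The first claim follows from Theorems 4.1 and 4.2 and Lemma 3.2. The second follows from Lemma A.1. ∎

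## A Classical samples and complex amplitudes

The following facts are standard. We prove them in the form in which we use them.

**Lemma A.1.** *Fix an error probability in $(0,1)$, and let $k\to\infty$. The classical sample complexity of learning $S$ exactly, when every coupon of $S$ has probability at least $1/N$, is $(1+o(1))N\ln k$. The quantum sample complexity is the same if the amplitudes may have arbitrary unknown complex phases.*

**Proof:** After $t$ classical samples, some coupon of $S$ is unseen with probability at most $ke^{-t/N}$. This gives the upper bound.

For the lower bound, give coupon $n$ probability $1-(k-1)/N$. Give probability $1/N$ to each element of a uniformly random $(k-1)$-subset of $[n-1]$. Let $u$ be the number of unseen elements of this subset after $t\le(1-\epsilon)N\ln k$ samples, for a constant $\epsilon>0$. Then $\mathbb Eu=(k-1)(1-1/N)^t\to\infty$. The events that two given coupons are unseen are negatively correlated, so the variance of $u$ is at most $\mathbb Eu$. Hence $u\to\infty$ in probability. Given the samples, the unseen elements form a uniformly random $u$-subset of the $u+m$ unobserved elements of $[n-1]$. So any learner succeeds with probability at most $\mathbb E\frac1{u+1}=o(1)$.

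Finally, let $\psi_j=e^{\mathrm i\vartheta_j}\sqrt{D(j)}$ with independent, uniformly random phases $\vartheta_j$. Averaging $t$ copies over the phases removes all coherence between sequences with different histograms. The average state may therefore be prepared from $t$ classical samples of $D$, by forming the uniform superposition over their rearrangements. So a quantum learner for arbitrary phases yields a classical learner with the same number of samples. The converse follows by measuring in the standard basis. ∎

## B A parametric form of $\gamma$

Let $\beta\in[0,1)$ and $h^2=(1-\beta)/2$. Substitute $y=2h\tan\theta$, with $\theta\in[0,\pi/2)$, in part 4 of Lemma 3.1. With

$$
c(\theta):=\tan\theta-\theta+\Big(\frac\pi2+\theta\Big)\tan^2\theta ,
$$

we get

$$
\Lambda_h'(y)=\frac{2h}{\pi}\Big(1+\Big(\frac\pi2+\theta\Big)\tan\theta\Big),\qquad I_h\big(\Lambda_h'(y)\big)=y\Lambda_h'(y)-\Lambda_h(y)=\frac{2h^2}{\pi}\,c(\theta).
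$$

The last equality holds because both sides vanish at $\theta=0$ and have the same derivative in $\theta$. By Lemma 3.2, the graph of $\gamma$ over $[0,1)$ is therefore the curve

$$
\beta=\frac{2c(\theta)}{2c(\theta)+\pi},\qquad\gamma=\frac{2(1-\beta)}{\pi^2}\Big(1+\Big(\frac\pi2+\theta\Big)\tan\theta\Big)^2,\qquad0\le\theta<\frac\pi2 .
$$
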